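# Soliton Gossip: One-Way Averaging at Near-Linear Cost on Every Network with Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—One-Way Averaging pushes sums and weights along a route until a random budget $H$ runs out. Its designers asked how fast it converges and how $H$ should be drawn on a given network. This paper shows that one law, $\mathbb P[H>h]=1/h$, serves all networks. Suppose that $n$ nodes can route between uniformly random endpoints along simple paths of at most $L$ hops. Links may be directed, and routes may change arbitrarily over time, provided that the routing tables are independent of the algorithm's random choices. Then the asymptotic cost of halving the error is $O(n\log^2L)$ messages, and $O(n\log^2L\,\log(n/\varepsilon))$ messages on average bring the expected weighted error below $\varepsilon$. For the weighted error, the factor $\log^2L$ is optimal in the worst case among one-way rules that use a common budget law and treat nodes according to their position on the route. On a static network with shortest routes, unit hop times and no queueing, a variant with a wait at the destination lets routes cross freely. It has the same cost and takes time $O(L\log L\,\log(n/\varepsilon))$.**

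## I. Introduction

In distributed averaging, each of $n$ nodes starts with a number, and all of them must estimate the mean $x_{ave}$. A spanning tree solves the problem with $O(n)$ messages, but the tree has to remain valid throughout the computation. Gossip algorithms repeat independent random exchanges instead. A central question is how close they can come to linear cost.

The known answers rely on geometry. On random geometric graphs, up to logarithmic factors, exchanges between neighbors cost $n^2$ messages [3], and exchanges between the endpoints of long routes cost $n^{3/2}$ [4]. Path Averaging averages all the nodes of a route and achieves linear cost on lattices and random geometric graphs [5]. Its analysis requires routes that spread evenly over the network, and each route is traveled twice.

Bénézit, Blondel, Thiran, Tsitsiklis and Vetterli [1] removed the return trip. Their One-Way Averaging uses matrices that are not doubly stochastic, and it limits each route by a random budget $H$. They proved convergence. They left open the speed of convergence and the choice of targets and budgets for a given network.

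We show that the budget need not be adapted to the network at all. We keep their update rule, address each packet to a random node, and take $H=\lceil 1/U\rceil$ with $U$ uniform in $(0,1)$. For uniform endpoints and simple routes of at most $L$ hops, we obtain the following results.

- The asymptotic cost of halving the error is $O(n\log^2L)$ messages on every network. The routes may be directed, congested, longer than necessary and time-varying, as long as the routing tables do not react to the algorithm's random choices. Thus a route of $L$ hops does the work of a direct link at a price of $O(\log^2L)$ rather than $L$.
- In the worst case, no other common budget law and no other position-based one-way rule reduces the expected weighted error at a smaller order of cost.
- On static networks with shortest routes and no queueing, a small variant is within logarithmic factors of optimal in messages and in delay simultaneously.

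The finite-time bounds weight the error of each node by the weight it holds. One final flood turns them into bounds at every node. As in [4], [5], routing is assumed to be available, and its maintenance is not counted.

Two properties of the budget law drive the proofs. Starting from unit weights, every link of a route carries the same expected weight, so the algorithm is doubly stochastic on average whatever the routes are. Moreover, each scale $1,2,4,\dots$ of a route costs a constant number of messages on average and is tied to the next scale with constant strength.

Section II reviews Weighted Gossip and earlier work. Section III describes the algorithm and proves the first property. Section IV proves the second and the main theorem. Section V gives lower bounds, and Section VI treats crossing routes.

## II. Background on Gossip Algorithms

A weighted gossip algorithm [1], [2] keeps sums $\boldsymbol s(t)$ and weights $\boldsymbol\omega(t)$, with $\boldsymbol s(0)=\boldsymbol x(0)$ and $\boldsymbol\omega(0)=\mathbf 1$. Iteration $t$ multiplies both by a stochastic matrix $\boldsymbol D(t)$. With $\boldsymbol P(t)=\boldsymbol D(1)\cdots\boldsymbol D(t)$,
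$$\boldsymbol s(t)^T=\boldsymbol x(0)^T\boldsymbol P(t),\qquad \boldsymbol\omega(t)^T=\mathbf 1^T\boldsymbol P(t).$$
Node $i$ estimates the average by $x_i(t)=s_i(t)/\omega_i(t)$. We assume throughout that $\|\boldsymbol x(0)\|_\infty\le1$.

We use two measures of performance. If $C(t)$ messages are sent in the first $t$ iterations, the *consensus cost* is
$$\limsup_{t\to\infty}\ \frac{C(t)}{-\ln\|\boldsymbol x(t)-x_{ave}\mathbf 1\|_\infty}.$$
This is the long-run value of the quantity simulated in [1]. At finite times we use the *weighted error*
$$\mathrm{err}(t)=\frac1n\sum_i|s_i(t)-x_{ave}\,\omega_i(t)|=\sum_i\frac{\omega_i(t)}n\,|x_i(t)-x_{ave}|.$$

Since [1], the rate of Weighted Gossip has been identified with a gap between Lyapunov exponents [9], and computable bounds have been given for independent and Markovian matrices [8], [10], [11]. These works analyze a given law of the matrices, whereas our problem is to choose that law. Other fast averaging schemes use a geometric hierarchy [6] or a lifted Markov chain built for the given graph [7]. We know of no earlier near-linear bound for gossip along arbitrary routes.

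Our use of the squared norm for matrices that are doubly stochastic on average follows Touri and Nedić [12]. The budget law is the limiting form of Luby's ideal soliton distribution [13], hence the name of the algorithm. Power laws also appear in spatial gossip [14], where they select destinations and their exponent depends on the dimension of the space.

## III. Soliton Gossip

### A. Assumptions and Notations

Iteration $t$ has a source $u_t$, a destination $v_t$ and a budget $H_t$. A routing table for iteration $t$ assigns a path to each ordered pair of nodes.

*Assumption 1:* The triples $(u_t,v_t,H_t)$ are i.i.d., and $u_t$ and $v_t$ have the same marginal law. The budget is independent of the endpoints, and
$$\mathbb P[H=h]=\frac1{h(h-1)},\qquad h=2,3,\dots\tag{1}$$
All routes are simple paths of at most $L$ hops. The sequence of routing tables is independent of the sequence of triples.

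The tables need not be stationary, nor independent of one another. This covers mobile networks, as well as randomized routing. Set
$$\Lambda=\sum_{k=1}^L\frac1k\le1+\ln L,\qquad V(\boldsymbol y)=\min_{a\in\mathbb R}\sum_i(y_i-a)^2 .$$
Let $\sigma$ be the largest number such that
$$\mathbb E[(y_{u_t}-y_{v_t})^2]\ge\sigma V(\boldsymbol y)\quad\text{for all }\boldsymbol y.\tag{2}$$
If the two endpoints could average their values over a direct link, the worst-case mean contraction factor of $V$ would be $1-\sigma/2$.

For independent uniform endpoints, which we call *uniform endpoints*, $\sigma=2/n$. For independent endpoints with a common law $\pi$, we have $\sigma\ge2\min_i\pi_i$. A bounded bias in the sampling of destinations therefore costs only a constant factor, provided that the nodes wake up with the same bias.

### B. Description of the Algorithm

Let $r_1=u_t,r_2,\dots,r_\ell=v_t$ be the route. If $\ell=1$, nothing happens. Otherwise the nodes act in order. Node $r_k$ adds the pair it receives, if any, to its own sum and weight. If $k=\min(H,\ell)$, the iteration ends. If not, $r_k$ keeps a fraction $1/(H-k+1)$ of its pair and forwards the rest.

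This is the update rule of [1], with the target placed at a node. Since $\mathbb P[H>k]=1/k$, an iteration sends at most $\Lambda$ messages on average. Until Section VI, iterations take place one after another.

### C. Diffusion Matrices

Outside the route, $\boldsymbol D(t)$ is the identity. On the route it is an upper triangular $\ell\times\ell$ matrix $\boldsymbol A$. Rows $k>H$ are identity rows. For $k\le H$, the nonzero entries are
$$A_{kj}=\frac1{H-k+1}\quad\text{for } k\le j\le\min(H,\ell-1),\qquad A_{k\ell}=\frac{H-\ell+1}{H-k+1}\quad\text{if }H\ge\ell.\tag{3}$$
Write $\bar{\boldsymbol A}$ for the mean of $\boldsymbol A$ over $H$, and let $\kappa=\pi^2/6-1\approx0.645$.

*Theorem 3.1 (Balance):* For every $\ell\ge2$, the column sums of $\bar{\boldsymbol A}$ are
$$1-\kappa,\ 1,\ \dots,\ 1,\ 1+\kappa .$$
Hence, under Assumption 1, the mean of $\boldsymbol D(t)$ given the routing tables is doubly stochastic.

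*Proof:* The first column sum is $\mathbb E[1/H]=1-\sum_{h\ge2}h^{-2}=1-\kappa$.

Let $1<j<\ell$. If $H<j$, column $j$ sums to 1. If $H\ge j$, it sums to
$$g(H)=\sum_{k=1}^j\frac1{H-k+1}=\sum_{h>H}\Big(\frac1{h-j}-\frac1h\Big)=\sum_{h>H}\frac{j}{h(h-j)}.$$
By (1), $\mathbb P[j\le H<h]=\frac{h-j}{(j-1)(h-1)}$. Therefore
$$\mathbb E[g(H)\mathbf 1_{H\ge j}]=\frac j{j-1}\sum_{h>j}\frac1{h(h-1)}=\frac1{j-1}=\mathbb P[H\ge j],$$
so column $j$ has mean sum 1. The last column sum follows because all the entries add up to $\ell$.

Column $i$ of $\boldsymbol D(t)$ thus has mean sum $1-\kappa\,\mathbb P[u_t=i]+\kappa\,\mathbb P[v_t=i]=1$. ■

## IV. Convergence

*Theorem 4.1 (Main Theorem):* Suppose that Assumption 1 holds and that $\sigma>0$. Then
$$\mathbb E[\mathrm{err}(t)]\le\sqrt n\,\exp\Big(-\frac{\sigma t}{96\Lambda}\Big),\tag{4}$$
and with probability 1 the consensus cost is at most $96\Lambda^2/\sigma$.

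In particular, for uniform endpoints the consensus cost is at most $48\,n\Lambda^2$, and $\mathbb E[\mathrm{err}]\le\varepsilon$ is reached with at most $48\,n\Lambda^2\ln(\sqrt n/\varepsilon)+\Lambda$ messages on average, for any $\varepsilon\in(0,1)$.

For $\boldsymbol z\in\mathbb R^\ell$, let $\mathrm{Var}_k(\boldsymbol z)$ be the variance of $\boldsymbol z$ under row $k$ of $\boldsymbol A$, and define the *dissipation* $\mathcal E(\boldsymbol z)$:
$$\mathrm{Var}_k(\boldsymbol z)=\sum_{a<b}A_{ka}A_{kb}(z_a-z_b)^2,\qquad \mathcal E(\boldsymbol z)=\mathbb E_H\sum_k\mathrm{Var}_k(\boldsymbol z).$$
We first show that the dissipation controls the difference between the two ends of the route (Lemma 4.1). Together with Theorem 3.1, this gives a contraction (Lemma 4.2). We then pass from the weighted error to the error at every node (Lemma 4.3). Inequality (6) below is needed only in Section VI.

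*Lemma 4.1 (Route inequality):* For $2\le\ell\le L+1$,
$$(z_\ell-z_1)^2\le48\Lambda\,\mathcal E(\boldsymbol z).\tag{5}$$
Moreover, if $\nu_2,\dots,\nu_\ell\ge0$ have sum at most 1 and $\nu_j\le1/j$ for $j<\ell$, then
$$\sum_j\nu_j(z_j-z_1)^2\le144\Lambda\,\mathcal E(\boldsymbol z).\tag{6}$$

*Proof:* Let $c_{ab}$ be the coefficient of $(z_a-z_b)^2$ in $\mathcal E$. When $H=h\ge b$, each of the rows $k\le a$ contributes to it. By (3) and $\mathbb P[H=h]\ge h^{-2}$,
$$c_{ab}\ge a\sum_{h\ge b}\frac1{h^4}\ge\frac a{3b^3}\quad(a<b<\ell),\qquad c_{a\ell}\ge a\sum_{h\ge\ell}\frac{h-\ell+1}{h^4}\ge\frac a{6\ell^2}.$$
Here the sums are compared with $\int_b^\infty x^{-4}dx$ and $\int_\ell^\infty(x-\ell)x^{-4}dx$.

Define
$$\mu_b=\frac{\sum_{a\le b}a\,z_a}{\sum_{a\le b}a},\qquad\Delta_b=z_b-\mu_{b-1}\quad(b\ge2).$$
By Jensen's inequality,
$$\sum_{a<b}a(z_a-z_b)^2\ge\frac{b(b-1)}2\Delta_b^2\ge\frac{b^2}4\Delta_b^2 .$$
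Hence
$$\mathcal E(\boldsymbol z)\ge\sum_{b=2}^{\ell-1}\frac{\Delta_b^2}{12b}+\frac{\Delta_\ell^2}{24}.\tag{7}$$
Since $\mu_1=z_1$ and $\mu_b-\mu_{b-1}=2\Delta_b/(b+1)$,
$$z_j-z_1=\Delta_j+\sum_{b=2}^{j-1}\frac{2\Delta_b}{b+1}.\tag{8}$$
For $j=\ell$, the Cauchy–Schwarz inequality and (7) give
$$(z_\ell-z_1)^2\le\Big(24+\sum_{b=2}^{\ell-1}\frac{48b}{(b+1)^2}\Big)\mathcal E(\boldsymbol z)\le48\Lambda\,\mathcal E(\boldsymbol z).$$

For any $j$, the same argument bounds the square of the sum in (8) by $48\Lambda\mathcal E$. Thus $(z_j-z_1)^2\le2\Delta_j^2+96\Lambda\mathcal E$. By (7), $\sum_j\nu_j\Delta_j^2\le24\mathcal E$, and (6) follows. ■

*Lemma 4.2 (Contraction):* Given the routing tables, for every fixed $\boldsymbol y$ and every $t$,
$$\mathbb E[V(\boldsymbol D(t)\boldsymbol y)]\le\Big(1-\frac\sigma{48\Lambda}\Big)V(\boldsymbol y).$$

*Proof:* Adding a constant to $\boldsymbol y$ changes neither side, so assume that $\sum_iy_i=0$. For any stochastic matrix $\boldsymbol D$,
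$$\|\boldsymbol D\boldsymbol y\|_2^2=\sum_j\Big(\sum_iD_{ij}\Big)y_j^2-\sum_i\sum_{a<b}D_{ia}D_{ib}(y_a-y_b)^2 .$$
Take $\boldsymbol D=\boldsymbol D(t)$. By Theorem 3.1, the first term has mean $V(\boldsymbol y)$. Given the endpoints, the subtracted term has mean $\mathcal E(y_{r_1},\dots,y_{r_\ell})$. By (5) and (2), its overall mean is at least $\sigma V(\boldsymbol y)/(48\Lambda)$. Finally, $V(\boldsymbol D\boldsymbol y)\le\|\boldsymbol D\boldsymbol y\|_2^2$. ■

The next lemma adapts Lemma 4.4 of [1].

*Lemma 4.3:* There is a constant $\delta>0$ such that, with probability 1, $\min_i\omega_i(t_k)\ge\delta n$ along an increasing sequence of times with $t_{k+1}/t_k\to1$.

*Proof:* Consider the directed graph of endpoint pairs that have positive probability. It is connected because $\sigma>0$. Equal marginals make these probabilities a circulation, so the graph is strongly connected. Fix a walk in it that visits every node and then visits every node again, and let $N$ be its length.

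Call a block of $N$ iterations good if its endpoint pairs follow this walk and all its budgets lie in $(L,2L]$. In a good block, every diagonal entry and every source-to-destination entry is at least $1/(2L)$. Mass can wait at any node, follow the walk, and then wait at any other node. So all entries of the product of the block are at least $\delta=(2L)^{-N}$, and all weights after the block are at least $\delta n$.

Disjoint blocks are good independently, with a fixed positive probability. The law of large numbers concludes the proof. ■

*Proof:* (Theorem 4.1) Condition on the routing tables. The matrices are then independent. Let $\boldsymbol e_i$ be the $i$th coordinate vector. Applying Lemma 4.2 to the factors of $\boldsymbol P(t)\boldsymbol e_i$ from right to left gives
$$\mathbb E[V(\boldsymbol P(t)\boldsymbol e_i)]\le\exp\big(-\sigma t/(48\Lambda)\big).$$
The vector $\boldsymbol x(0)-x_{ave}\mathbf 1$ is orthogonal to $\mathbf 1$ and has squared norm at most $n$. Hence
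$$|s_i(t)-x_{ave}\omega_i(t)|=|(\boldsymbol x(0)-x_{ave}\mathbf 1)^T\boldsymbol P(t)\boldsymbol e_i|\le\sqrt{n\,V(\boldsymbol P(t)\boldsymbol e_i)}.\tag{9}$$
Taking expectations and averaging over $i$ proves (4).

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\mathrm{err}(t)\le t^2\exp(-\sigma t/(96\Lambda))$ for all large $t$. At the times of Lemma 4.3,
$$\|\boldsymbol x(t_k)-x_{ave}\mathbf 1\|_\infty\le\mathrm{err}(t_k)/\delta .$$
The maximal error never increases, since each new estimate is a convex combination of old ones. As $t_{k+1}/t_k\to1$,
$$\liminf_{t\to\infty}\ -\frac1t\ln\|\boldsymbol x(t)-x_{ave}\mathbf 1\|_\infty\ge\frac\sigma{96\Lambda}.$$
Finally, $C(t)\le\sum_{t'\le t}\min(H_{t'}-1,L)$, so $\limsup C(t)/t\le\Lambda$ almost surely. ■

*Remark:* A node that appears only at the end of long routes is rarely reached. Its weight is then usually small, and its estimate may lag behind (4). One flood removes this lag on a static network. For uniform endpoints, run $O(n\Lambda\log(n/\varepsilon))$ iterations, so that $\mathbb E[\mathrm{err}]\le\varepsilon^2/n$. With probability at least $1-\varepsilon$, every node of weight at least 1 then has error at most $\varepsilon$, and such a node always exists. These nodes announce their estimates, and every other node adopts and repeats the first one it hears. This adds one local broadcast per node.

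On two-way networks, the same budget law also makes Path Averaging fast, and no flood is needed.

*Corollary 4.1:* In addition to Assumption 1, suppose that $(u,v)$ and $(v,u)$ are equally likely and use the same path in opposite directions. Let each iteration replace the values of the first $\min(H,\ell)$ nodes of the route by their mean. Then an iteration costs at most $2\Lambda$ messages on average, and
$$\mathbb E\|\boldsymbol x(t)-x_{ave}\mathbf 1\|_2^2\le n\Big(1-\frac\sigma{16\Lambda}\Big)^t .$$

*Proof:* Averaging $h$ values lowers $V$ by $h^{-1}\sum_{a<b\le h}(z_a-z_b)^2$. In the mean decrease $\mathcal E'$, the pair $a<b$ therefore has coefficient at least $\sum_{h\ge b}h^{-3}\ge1/(2b^2)$.

Define $\mu_b$ and $\Delta_b$ as before, but with unweighted means. Then
$$\mathcal E'\ge\sum_{b=2}^\ell\frac{\Delta_b^2}{4b},\qquad \mu_\ell-z_1=\sum_{b=2}^\ell\frac{\Delta_b}b,$$
so $(\mu_\ell-z_1)^2\le4\Lambda\mathcal E'$. The reversed route has the same mean $\mu_\ell$. Hence $\mathbb E[(z_\ell-z_1)^2]\le16\Lambda\,\mathbb E[\mathcal E']$, and (2) gives the contraction. ■

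## V. Lower Bounds

### A. The Factor $\log^2L$ Is Necessary

A *positional rule* consists of a budget law, common to all nodes, and of one stochastic matrix $\boldsymbol A$ of size $h=\min(H,\ell)$ for each value of $H$ and $\ell$. The matrix must be upper triangular or doubly stochastic. Each iteration draws $H$ independently, applies $\boldsymbol A$ to the first $h$ nodes of the route, and is charged $h-1$ messages.

This class contains One-Way Averaging and Path Averaging with any common budget law, as well as every other position-based way of splitting pairs along a one-way route. The rule may be tuned to the network.

*Theorem 5.1:* There are absolute constants $c>0$ and $L_0$ with the following property. For all integers $L\ge L_0$ and $M\ge\ln(L+1)$, there is a static network with $n=LM$ nodes, diameter $L$ and a table of shortest routes, together with initial values, on which every positional rule with uniform endpoints needs at least
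$$c\,n\ln^2L\,\ln\frac1{2\varepsilon}$$
messages on average to reach $\mathbb E[\mathrm{err}]\le\varepsilon$.

For $\varepsilon\le1/n$, this matches Theorem 4.1 up to a constant factor.

*Proof:* The nodes form the group $\mathbb Z_L\times\mathbb Z_M$, and $(a,b)$ has a link to every node $(a+1,b')$. Write a destination other than the source $(a,b)$ as $(a+d,b+w)$, with $1\le d\le L$ and $0\le w<M$. Put $\ell=d+1$ and use the shortest route
$$r_k=\Big(a+k-1,\ b+\Big\lfloor w\,\frac{\ln k}{\ln\ell}\Big\rfloor\Big),\qquad1\le k\le\ell .$$

The matrix $\mathbb E[\boldsymbol D]$ commutes with translations. So $\chi(a,b)=\exp(2\pi\mathrm i\,b/M)$ is an eigenvector, with eigenvalue $\rho=\chi^*\mathbb E[\boldsymbol D]\chi/n$. Writing $\theta_k=\frac{2\pi}M\lfloor w\ln k/\ln\ell\rfloor$, we get
$$1-\mathrm{Re}\,\rho\le\frac1{2n}\,\mathbb E\sum_{k,j\le h}A_{kj}(\theta_j-\theta_k)^2 .\tag{10}$$

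Let $q_k=1+\ln(h/k)$. Since $M\ge\ln\ell$,
$$|\theta_j-\theta_k|\le\frac{2\pi\max(q_j,q_k)}{\ln\ell},\qquad\sum_{k\le h}q_k^2\le h\int_0^1(1-\ln x)^2dx=5h .$$
If $\boldsymbol A$ is upper triangular, then $\sum_{k,j}A_{kj}\max(q_j,q_k)^2=\sum_kq_k^2$. If it is doubly stochastic, this sum is at most $2\sum_kq_k^2$. In both cases, the sum in (10) is at most $80\pi^2(h-1)/\ln^2\ell$. It vanishes when $h=1$.

Condition on the endpoints being distinct. The mean of $h-1$ given $d$ is nondecreasing in $d$, whereas $1/\ln^2(d+1)$ is decreasing. These two functions of $d$ are therefore negatively correlated. Each value of $d$ has probability at most $2/L$, so $1/\ln^2(d+1)$ has mean $O(1/\ln^2L)$. If $R$ is the mean number of messages per iteration, we obtain
$$1-|\rho|\le\frac{C_0R}{n\ln^2L}$$
for an absolute constant $C_0$. As $R\le n$, the right side is at most $1/2$ when $L_0$ is large.

Take $\boldsymbol x(0)=\mathrm{Re}\,\chi$. For $L_0$ large we have $M\ge3$, so $x_{ave}=0$ and $\boldsymbol x(0)^T\chi=n/2$. Then
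$$\mathbb E[\mathrm{err}(t)]\ge\frac1n\big|\mathbb E[\boldsymbol s(t)^T\chi]\big|=\frac{|\rho|^t}2\ge\frac12\exp\Big(-\frac{2C_0\,tR}{n\ln^2L}\Big).$$
Since $tR$ is the mean number of messages, the theorem follows. ■

### B. Long Routes Are Costly Even on a Lattice

The simulations in [1] use budgets comparable to the diameter. On a square lattice, routes of that length lose a polynomial factor.

*Proposition 5.1:* On the $\sqrt n\times\sqrt n$ lattice with $n\ge9$, let the source be uniform, and let each hop go to a uniformly chosen neighbor that is closer to a target point. For any laws of the targets and budgets, there are initial values for which One-Way Averaging satisfies
$$\mathbb E[\mathrm{err}(t)]\ge\frac2n\Big(1-\frac6n\Big)^t .$$

*Proof:* Suppose that a route enters the corner $(1,1)$ from $(1,2)$ and leaves it for $(2,1)$. A step from the first column to the second then approaches the target in every row. So the route started at some node $(1,j)$ and declined this step $j-1$ times. This has probability at most $n^{-1}\sum_{j\ge2}2^{-(j-1)}=1/n$. Adding the symmetric case and the case where the corner is the source, a corner transmits with probability at most $3/n$ per iteration.

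Give two corners the values $1$ and $-1$, and all other nodes the value 0. Until one of these corners transmits, $\mathrm{err}(t)=2/n$. ■

With routes of mean length of order $\sqrt n$, weighted error $n^{-2}$ thus costs $\Omega(n^{3/2}\log n)$ messages. Theorem 4.1 gives $O(n\log^3n)$ with the same greedy routing.

## VI. Crossing Routes

We now let many packets travel at once. Let $d(u,v)$ be the number of hops on a shortest path from $u$ to $v$.

*Assumption 2:* The network is static and strongly connected, $L$ is its diameter, and routes come from a fixed table of shortest paths. A hop takes one unit of time, and nodes handle packets instantly, without queueing. During $[0,T]$, each node launches packets as an independent Poisson process of rate $\lambda=1/(4L)$. Each packet has an independent uniform destination and an independent budget with law (1).

We make one change to the algorithm. A packet that reaches its destination is set aside. It is added to the destination's pair when its age reaches an independent value that is uniform in $[L,2L]$. A packet addressed to its own source is treated in the same way, as a route with $\ell=2$ that needs no transmission. All packets have been absorbed by time $T+2L$.

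*Theorem 6.1 (Messages and delay):* Under Assumption 2, for any $\varepsilon\in(0,1)$, this variant reaches $\mathbb E[\mathrm{err}(T+2L)]\le\varepsilon$ for some $T=O(L\Lambda\log(n/\varepsilon))$. It sends $O(n\Lambda^2\log(n/\varepsilon))$ messages on average.

For a packet launched at time $\tau$, put $\tau_k=\tau+k-1$ for $k<\ell$. Let $\tau_\ell$ be its absorption time, which we draw even if the budget runs out earlier. Fix a node $i$. Let $y_u(t)$ be the fraction of the mass held by $u$ just after time $t$ that ends at $i$. Along a route, write $z_j=y_{r_j}(\tau_j)$.

The packets form a Poisson process $\Pi$, with some intensity measure $Q$. We use the Mecke equation [15, Theorem 4.1]: for measurable $f\ge0$,
$$\mathbb E\sum_{p\in\Pi}f(p,\Pi)=\int\mathbb E[f(p,\Pi\cup\{p\})]\,Q(dp).$$
Lemma 6.1 replaces the independence of successive iterations, and Lemma 6.2 replaces exact balance.

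*Lemma 6.1:* Fix a node $u$ and a time $t$. The weight $\omega_u(t-)$ is independent of the family
$$\{y_v(t'):\ t'\ge t+d(u,v)\}.$$
Neither is changed by inserting a packet with $(r_k,\tau_k)=(u,t)$ for some $k<\ell$.

*Proof:* Call a packet early if $\tau+d(r_1,u)<t$, and late if $\tau+d(r_1,u)>t$.

Mass moves at speed at most 1. So $\omega_u(t-)$ is determined by the actions at nodes $w$ and times $s$ with $s+d(w,u)<t$. A packet acting there has $s\ge\tau+d(r_1,w)$, and is therefore early.

Mass held by $v$ just after $t'$ can be picked up at $w$ only at times $s>t'+d(v,w)\ge t+d(u,w)$. A packet that picks it up has $s=\tau+d(r_1,w)$, because routes are shortest. By the triangle inequality, this packet is late. Absorptions do not move any other mass, so $y_v(t')$ is determined by the late packets.

Early and late packets form independent Poisson processes, and the inserted packet belongs to neither. ■

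*Lemma 6.2:* For $t\le T$, the mean weight $m_u(t)=\mathbb E[\omega_u(t)]$ lies in $[1/2,1]$.

*Proof:* By Lemma 6.1, a packet with $(r_j,\tau_j)=(u,t)$ changes $\omega_u$ on average by
$$\sum_{k<j}\bar A_{kj}\big(m_{r_k}(\tau_k)-m_u(t)\big)+\Big(\sum_k\bar A_{kj}-1\Big)m_u(t).$$
Packets with source $u$ start at rate $\lambda$. The times $\tau_\ell$ of packets addressed to $u$ have rate at most $\lambda$, and exactly $\lambda$ for $2L\le t\le T$. The Mecke equation and Theorem 3.1 thus give, for almost every $t\le T$,
$$m_u'(t)=\int\big(m_w(s)-m_u(t)\big)\,q_{u,t}(dw,ds)-\delta_u(t)\,m_u(t).$$
Here the $q_{u,t}$ are nonnegative measures of bounded mass on nodes and earlier times, and $0\le\delta_u(t)\le\kappa\lambda\mathbf 1_{t<2L}$.

Past values enter this linear system with nonnegative coefficients. It therefore obeys the comparison principle, as one sees by iterating the variation-of-constants formula. The constant 1 is a supersolution, and the nonincreasing function $1-\kappa\lambda\min(t,2L)$ is a subsolution. Both equal $m_u(0)=1$ at time 0, and the latter is at least $1-\kappa/2>1/2$. ■

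*Proof:* (Theorem 6.1) Below, $C$ denotes absolute constants. Given the packets, follow a particle of mass that starts at a uniform node. When a packet finds it at $r_k$, the particle selects position $j$ with probability $A_{kj}$ and is delivered to $r_j$ at time $\tau_j$. The probability that it rests at $u$ at time $t$ is $\omega_u(t)/n$.

Let $Y_t$ be the conditional probability that the particle ends at $i$, given its choices up to time $t$. It equals $y_u(t)$ while the particle rests at $u$, and $z_j$ while it travels to position $j$. Given the packets, $Y_t$ is a martingale. Hence
$$F(t)=n\,\mathbb E[\mathrm{Var}(Y_t\mid\Pi)]$$
is nondecreasing, with $F(t)\le n$ and $F(0)=\mathbb E[V(\boldsymbol y(0))]$. We show that $F$ grows geometrically, which forces $F(0)$ to be small.

Draw a test route and an absorption time as for a packet launched at time $\tau$, independently of $\Pi$. Define
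$$J(\tau)=n\,\mathbb E[\mathcal E(\boldsymbol z)],\qquad S(\tau)=n\,\mathbb E[(z_\ell-z_1)^2].$$
By (5), $S\le48\Lambda J$.

*Step 1: growth of $F$.* The action of a packet at position $k<\ell$ raises $n\mathrm{Var}(Y_t\mid\Pi)$ by $\omega_{r_k}(\tau_k-)\mathrm{Var}_k(\boldsymbol z)$. This variance involves only the $z_j$ with $j\ge k$, so Lemma 6.1 applies. All these actions occur within time $L$ of the launch. By the Mecke equation and Lemma 6.2, for $0\le s\le T-4L$,
$$F(s+4L)-F(s)\ge\frac\lambda2\int_s^{s+3L}J(\tau)\,d\tau .\tag{11}$$

*Step 2: a slowly varying center.* Let $\beta(\tau)$ be the average of $y_v(t')$ over all nodes $v$ and all $t'\in[\tau+L,\tau+2L]$. The source, the destination and the absorption time are independent, so
$$S(\tau)=\sum_u\mathbb E[(y_u(\tau)-\beta(\tau))^2]+\frac1L\int_{\tau+L}^{\tau+2L}\sum_v\mathbb E[(y_v(t')-\beta(\tau))^2]\,dt'.\tag{12}$$
If $|\tau-\tau'|\le L/2$, the two averaging windows share an interval of length $L/2$. Comparing both centers with $y_v(t')$ on this interval gives
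$$n\,\mathbb E[(\beta(\tau)-\beta(\tau'))^2]\le4\big(S(\tau)+S(\tau')\big).$$
Let $2L\le t\le T$. For $\tau\in[t-2L,t]$, apply this to four equal parts of $[\tau,t]$ and integrate over $\tau$:
$$\int_{t-2L}^tn\,\mathbb E[(\beta(\tau)-\beta(t))^2]\,d\tau\le C\Big(L\,S(t)+\int_{t-2L}^tS(\tau)\,d\tau\Big).\tag{13}$$

*Step 3: upper bound on $F$.* We have $F(t)\le n\,\mathbb E[(Y_t-\beta(t))^2]$. We split this expectation according to whether the particle rests or travels. The center $\beta(t)$ involves only times at least $t+L$. Lemma 6.1 therefore lets us factor out the mean weights, which are at most 1:
$$F(t)\le\sum_u\mathbb E[(y_u(t)-\beta(t))^2]+\lambda\int_{t-2L}^tn\,\mathbb E\sum_{k,j:\ \tau_k\le t<\tau_j}\bar A_{kj}(z_j-\beta(t))^2\,d\tau .$$
By (12), the first term is at most $S(t)$.

When the inner sum is not empty, it ranges over $k\le K<j$ for some $1\le K<\ell$. Put $\nu_j=\sum_{k\le K}\bar A_{kj}$ for $j>K$, and $\nu_j=0$ otherwise. Theorem 3.1 gives $\sum_j\nu_j=\kappa<1$. It also gives $\nu_j\le1-\bar A_{jj}\le\mathbb P[H>j]=1/j$ for $j<\ell$. By (6), the inner sum is at most
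$$C\big(\Lambda\,\mathcal E(\boldsymbol z)+(z_1-\beta(\tau))^2+(\beta(\tau)-\beta(t))^2\big).$$
Using (12), (13) and $S\le48\Lambda J$, we obtain
$$F(t)\le C\Lambda\Big(J(t)+\frac1L\int_{t-2L}^tJ(\tau)\,d\tau\Big).\tag{14}$$

*Step 4: conclusion.* Average (14) over $t\in[s+2L,s+3L]$. Since $F$ is nondecreasing, (11) gives
$$F(s)\le C\Lambda\,\big(F(s+4L)-F(s)\big).$$
Therefore
$$\mathbb E[V(\boldsymbol y(0))]=F(0)\le n\Big(1+\frac1{C\Lambda}\Big)^{-\lfloor T/(4L)\rfloor}.$$
As in (9), the final pair at node $i$ satisfies $|s_i-x_{ave}\omega_i|\le\sqrt{n\,V(\boldsymbol y(0))}$. This holds for every $i$, so $T=O(L\Lambda\log(n/\varepsilon))$ suffices. The mean number of messages is at most $n\lambda T\Lambda$. ■

## VII. Conclusion

With the budget law $\mathbb P[H>h]=1/h$ and uniform endpoints, One-Way Averaging has consensus cost $O(n\log^2L)$ for every system of simple routes of at most $L$ hops chosen independently of the algorithm. Near-linear cost therefore requires neither geometry nor return trips. For the expected weighted error, no positional rule has a better worst-case order.

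Three questions remain open. Theorem 5.1 does not cover rules that react to the current weights or give different nodes different budget laws, and such rules might save logarithmic factors. The balance identity requires sources and destinations to have the same law, and we have not determined how much mismatch can be tolerated. Finally, Theorem 6.1 assumes shortest routes and no queueing, and the speed of convergence when packets can overtake one another is unknown.
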